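# How Many Binary Prototypes Does Lossless Compression Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary prototype classifier hashes $x\in\mathbb R^d$ to $\mathrm{sign}(Wx)$ and returns the label of the nearest of $m$ stored binary vectors. We ask how small $m$ can be when the classifier must reproduce a given two-class rule but may use a code of any length. For fixed $d$, every rule that depends on $n$ hyperplane bits is reproduced, at all points off those hyperplanes, by $O(n^{(\sqrt d-1)^2})$ prototypes. Some such rules need $\Omega(n^{\lfloor(\sqrt d-1)^2\rfloor})$ prototypes: with fewer, for each code length there is a query distribution that forces error close to $1/2$. We obtain the exact order when $d\le3$, $d=p^2$ or $d=p(p+1)$. In the other dimensions the two exponents differ by less than one. For $k$-nearest neighbor rules on data sampled from a density on the sphere, a number of prototypes depending only on $d$ is almost surely lossless. In contrast, some $N$-point databases in even dimension need $\Omega(N^{1-2/d})$ prototypes at every code length.

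## 1 Introduction

Zhong, Guo, Kumar, Yan, Simcha and Dhillon [19] accelerate nearest neighbor (NN) classification by learning a hash function together with a small set of binary prototypes. Their model has two resources, the code length $r$ and the number of prototypes $m$. Their margin guarantee keeps one binary prototype for each Euclidean prototype, and their consistency proof uses a number of prototypes proportional to the sample size. In both arguments the prototypes are codes of points of the input space.

The model allows more than this, because a prototype can be any binary vector. With a long code, the distance to a single prototype can describe a very complicated function. Two prototypes already fit any finite labelled set on the sphere that has no antipodal pair (a consequence of Lemma 7). It is therefore unclear whether anything prevents us from trading almost all prototypes for bits.

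We study this trade for lossless compression. The rule to be compressed is an arbitrary function of an $n$-bit hyperplane code, such as Hamming $k$-NN on a hashed database. Storing one prototype per cell takes $O(n^{d-1})$ prototypes. Our contributions, for fixed $d$, are as follows.

- We construct rules that need $\Omega(n^{\lfloor(\sqrt d-1)^2\rfloor})$ prototypes, however long the new code is (Theorem 1).
- We show that $O(n^{(\sqrt d-1)^2})$ prototypes always suffice. The code length is polynomial in $n$ and in a condition number of the original hyperplanes (Theorem 2).
- We separate generic NN databases, which compress losslessly to $O_d(1)$ prototypes, from product databases, which for even $d\ge4$ can need polynomially many (Proposition 1).

The resulting exponents of $n$ are these.

| $d$ | 2 | 3 | 4 | 5 | 6 | 9 | 12 | 16 |
|---|---|---|---|---|---|---|---|---|
| One prototype per cell | 1 | 2 | 3 | 4 | 5 | 8 | 11 | 15 |
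| Optimal, any code length | 0 | 0 | 1 | in $[1,1.53]$ | 2 | 4 | 6 | 9 |

## 2 Related Work

**Hashing and prototype selection.** Lower bounds for binary embeddings concern the number of bits needed to preserve distances [18]. Compression rates for prototype rules concern prototypes in the input space [13]. Neither limits the number of free prototypes on a learned code.

**NN representations of Boolean functions.** Hajnal, Liu and Turán [11], DiCicco, Podolskii and Reichman [8] and Anthony [2] bound the number of prototypes needed on the Boolean cube. Their lower bounds do not allow new hyperplane bits to be computed. We borrow three devices from this area. These are turning a comparison of maxima into a polynomial threshold function [11, 12], counting low-rank sign patterns [1, 17], and simulating integer weights by repeated coordinates [8]. The new step in our lower bound is a distribution on which additional hyperplanes do not help.

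**Exact classification by threshold networks.** A classifier with two prototypes is a threshold network with one hidden layer. Gibson [9] and Brightwell, Kenyon and Paugam-Moisy [4] describe obstructions to exact classification by such networks. Khalife, Cheng and Basu [14] show that two hidden layers represent every piecewise constant function, with size governed by the number of pieces. To our knowledge, the earlier obstructions that survive an unlimited first layer exclude only $m=2$.

Our upper bound describes a point by a chain of subspaces at separated scales. This viewpoint comes from wonderful models of arrangements [7], and it is analogous to the local-to-global bounds on the number of inequalities defining a semialgebraic set [5]. We also use a dyadic variant of the path numbering of Ball and Larus [3].

## 3 Problem Formulation

Inputs lie on $\mathcal S^{d-1}$ with $d\ge2$, and $\mathrm{sign}(0)=1$. Positive constants $C_d,c_d$ depend only on $d$ and may change between occurrences. Given $W\in\mathbb R^{r\times d}$, lists $B^+,B^-$ of vectors in $\{\pm1\}^r$ and an offset $\nu$, the classifier of [19] is the sign of

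$$f_{W,B}(x)=\max_{b\in B^+}b^T\mathrm{sign}(Wx)-\max_{b\in B^-}b^T\mathrm{sign}(Wx)-\nu. \tag{1}$$

It has $r$ bits and $m=|B^+|+|B^-|$ prototypes. For $\nu=0$ it is the 1-NN rule in Hamming distance.

An *$n$-bit rule* is a function $F(x)=F_0(\mathrm{sign}(Ax))$, where $F_0:\{\pm1\}^n\to\{\pm1\}$ is arbitrary and $A\in\mathbb R^{n\times d}$ has unit rows and rank $d$. A point $x$ is *regular* if $Ax$ has no zero entry. A classifier is *lossless* for $F$ if it agrees with $F$ at every regular point. Let $m^*(n,d)$ be the least $m$ such that every $n$-bit rule has a lossless classifier with at most $m$ prototypes.

We use two parameters of $A$.

- $\Lambda$ is the largest number of rows, counted with multiplicity, in a proper subspace.
- $\kappa\ge1$ is the least number such that $\|x\|\le\kappa\max_i|a_i^Tx|$ whenever the $a_i$ are linearly independent rows and $x$ lies in their span.

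Call $F$ *$(m,\epsilon)$-hard* if, for every $r$, there is a distribution with a density on $\mathcal S^{d-1}$ under which every classifier with $r$ bits and at most $m$ prototypes disagrees with $F$ with probability at least $1/2-\epsilon$. For $\epsilon<1/2$ this excludes lossless compression to $m$ prototypes. The distribution depends on $r$, so hardness does not conflict with consistency for a fixed distribution.

## 4 Theoretical Analysis

### 4.1 Main results

**Theorem 1** (Lower bound for all code lengths). *For $0<\epsilon<1/2$ there is $c(d,\epsilon)>0$ such that, for every $n\ge d$, some $n$-bit rule with $\kappa\le n^{C_d}$ is $(m,\epsilon)$-hard for*
$$m=c(d,\epsilon)\,n^{\lfloor(\sqrt d-1)^2\rfloor}.$$

**Theorem 2** (Lossless compression). *Every $n$-bit rule has a lossless classifier with $\nu=0$,*
$$r\le(n\kappa)^{C_d}\qquad\text{and}\qquad m\le C_d\min\{n^{e(d)},\Lambda^{d-1}\}.$$
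*Here $e(d)=\lfloor(\sqrt d-1)^2\rfloor$ if $d\le3$ or $d=p(p+1)$ for an integer $p$, and $e(d)=(\sqrt d-1)^2$ otherwise.*

Thus $m^*(n,d)$ is bounded in $n$ exactly when $d\le3$. For each fixed $p\ge2$,

$$m^*(n,p^2)=\Theta\big(n^{(p-1)^2}\big),\qquad m^*\big(n,p(p+1)\big)=\Theta\big(n^{p(p-1)}\big).$$

In these dimensions the rules of Theorem 1 reach the optimal order of $m$ with a code of polynomial length, and no longer code improves that order.

**Proposition 1** (Euclidean NN rules). *Let $0<\epsilon<1/2$.*

*(a) Draw $N>d$ points independently from a density on $\mathcal S^{d-1}$. Almost surely, for every labelling and every odd $k\le N$, some classifier with at most $C_d$ prototypes agrees with the $k$-NN rule at every query whose distances to the $N$ points are distinct. Its code length depends on the sample.*

*(b) For even $d$ and any integer $K\ge2$, some labelled database of $N=K^{d/2}$ points has a 1-NN rule that is $(c(d,\epsilon)N^{1-2/d},\epsilon)$-hard.*

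*(c) Some labelled database of $N=2^d$ points has a 1-NN rule that is $(c(\epsilon)N/(d\log d),\epsilon)$-hard.*

For $d\ge4$, the bound $C_d\Lambda^{d-1}$ cannot hold with a code length depending only on $n$ and $d$. Indeed, for any fixed $r$ we can perturb the matrix of Theorem 1 so that $\Lambda=d-1$, while changing $F$ on a set of arbitrarily small probability.

### 4.2 The lower bound

We split $\mathbb R^d$ into blocks and let the blocks of a query have very different magnitudes. Each hash bit then effectively reads a single block, so the score of each prototype is a sum of functions of single blocks.

**Lemma 1** (Product rules). *Let $\mathbb R^d=V_1\oplus\dots\oplus V_t$ be an orthogonal decomposition into nonzero subspaces. Take $q_i$ disjoint nonempty open cones in $V_i$, and put $Q=\prod_iq_i$. For $0<\epsilon<1/2$, the $Q$ product cones can be labelled so that every function with these labels is $(m,\epsilon)$-hard for*
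$$m=\frac{c\,\epsilon^2}{\log(2t/\epsilon)}\cdot\frac{Q}{\sum_iq_i},$$
*where $c>0$ is an absolute constant.*

With $t$ equal blocks we can take $q_i\approx n^{d/t-1}$. This gives the exponent $(t-1)(d/t-1)$, which is largest at $t=\sqrt d$.

### 4.3 The upper bound

Let $\mathcal L$ be the set of subspaces spanned by rows of $A$, including $0$, so that $|\mathcal L|\le(n+1)^d$. For nonzero $G\in\mathcal L$, let $S_G$ be its unit sphere and $\Pi_G$ the orthogonal projection onto it. Put $u_G(x)=\Pi_Gx/\|\Pi_Gx\|$, which is defined for all regular $x$.

The signs in $\{-,0,+\}$ of $a^Tu$, over the rows $a\in G$, partition $S_G$ into *faces*. For a face $C$, let $G_C\subsetneq G$ be the span of the rows in $G$ that vanish on $C$. We regard $C$ as an *edge* from $G$ to $G_C$. It assigns a nonzero sign to each row in $G\setminus G_C$. The antipodal face $-C$ is a different edge with the same endpoints.

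An edge is *short* if it lowers the dimension by one. If $H\subset G$ are in $\mathcal L$ and their dimensions differ by one, exactly two edges join them, namely the two unit normals of $H$ in $G$.

A *complete path* runs from $\mathbb R^d$ to $0$. It assigns a sign to every row, and its *label* is $F_0$ of that sign vector. A set of edges is *pure with label $y$* if it contains no pair $C,-C$ and all complete paths inside it have label $y$.

**Lemma 2** (Covering paths). *There is a family $\mathcal Z$ of pure sets of short edges, with $|\mathcal Z|\le C_d\min\{n^{e(d)},\Lambda^{d-1}\}$, such that every complete path of short edges lies in some member of $\mathcal Z$.*

For an edge $C$ from $G$, define
$$K_C(\delta)=\{u\in C:\ |a^Tu|\ge\delta\text{ for all rows }a\in G\setminus G_C\}.$$
A regular point $x$ is *$\delta$-close* to a complete path if $\mathrm{dist}(u_G(x),K_C(\delta))\le\delta/5$ for each of its edges $C:G\to G_C$. In that case the sign vector of the path is $\mathrm{sign}(Ax)$.

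The next lemma shows that one score can handle all the paths of a pure set together.

**Lemma 3** (One score for many paths). *Let $Y$ be a set of edges with no pair $C,-C$, and let $0<\delta<1$. There is a function $s(x)=\beta_0+\sum_{i=1}^R\beta_i\,\mathrm{sign}(w_i^Tx)$, with $R,|\beta_i|\le(n/\delta)^{C_d}$, such that for regular $x$:*

- *$s(x)\ge1/2$ if $x$ is $\delta$-close to a complete path in $Y$;*
- *$s(x)\le-1/2$ if no complete path in $Y$ has sign vector $\mathrm{sign}(Ax)$.*

**Lemma 4** (Separation of scales). *There are $\delta_0,\dots,\delta_{d-1}\in[(2\kappa)^{-C_d},1/2]$ such that every regular point is $\delta_j$-close to some complete path for some $j$.*

## 5 Conclusion

Longer codes can replace prototypes only up to a limit set by the linear dependencies among the original hyperplanes. For hyperplanes in general position, $O_d(1)$ prototypes are lossless. In the worst case the exponent of $n$ lies between $\lfloor(\sqrt d-1)^2\rfloor$ and $(\sqrt d-1)^2$. We have not determined it when $d>3$ is neither $p^2$ nor $p(p+1)$, and we have not optimized the polynomial bound on the code length.

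# Appendix

## A Proofs

Four auxiliary lemmata are needed. The first three are proved at the end of the appendix.

**Lemma 5** (Refinement). *For each edge $C$ there is a path $\rho(C)$ of short edges with the same endpoints that assigns the same signs. These paths can be chosen so that $\rho(-C)$ consists of the antipodes of the edges of $\rho(C)$.*

**Lemma 6** (Routing tables). *Consider a finite graph with layers $0,\dots,j$, whose edges join consecutive layers and whose layer $0$ is a single root. Suppose each vertex of layer $j$ has at most $P$ descending paths to the root, where $P\ge1$. Then there are at most $2^jP$ sets of edges, called tables, such that each table has at most one descending edge at each vertex, and each of these paths lies in some table.*

**Lemma 7** (Approximation by signs). *Let $\ell\ge1$, $L\ge1$ and $0<\eta<1$. Let $g:\mathcal S^{\ell-1}\to[-L,L]$ be odd and $L$-Lipschitz. There are $R,|\beta|\le(2L/\eta)^{C_\ell}$ and $w_1,\dots,w_R\in\mathbb R^\ell$ such that $|g(u)-\beta\sum_i\mathrm{sign}(w_i^Tu)|\le\eta$ for all $u$.*

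**Lemma 8** (Theorem 3 in [17]). *If $Q\ge v$, then $Q$ real polynomials of degree at most $t$ in $v$ variables realize at most $(4etQ/v)^v$ sign patterns without zeros.*

### A.1 Proof of Theorem 1

*Proof.* By decreasing $c(d,\epsilon)$ we may assume $n\ge d^2$. Put $K=\lceil2\sqrt d\rceil$ and $t=\lfloor K/2\rfloor\le d$. Since $t(K-t)=\lfloor K^2/4\rfloor\ge d$, we have $t+\lceil d/t\rceil\le K$.

Split the coordinates into $t$ blocks of sizes $d_i\in\{\lfloor d/t\rfloor,\lceil d/t\rceil\}$. In block $i$, take as rows the normalized vectors $(1,j,\dots,j^{d_i-1})$ for $1\le j\le n_0=\lfloor n/t\rfloor$. Repeat rows to reach $n$ in total. Before normalization the rows are integer vectors of norm at most $n^{C_d}$. Any independent set of them has Gram determinant at least $1$, which gives $\kappa\le n^{C_d}$.

Within block $i$, any $d_i$ of the $n_0$ rows are independent. By [6] they cut the block into
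$$q_i=2\sum_{j<d_i}\binom{n_0-1}{j}=\Theta_d(n^{d_i-1})$$
open cones. Different product cones have different codes, so any labelling of them extends to an $n$-bit rule. Finally,
$$\frac{Q}{\sum_iq_i}\ge c_d\,n^{d-t-(\lceil d/t\rceil-1)}\ge c_d\,n^{d+1-K},$$
and $d+1-K=\lfloor(\sqrt d-1)^2\rfloor$. Lemma 1 gives the result. □

### A.2 Proof of Theorem 2

*Proof.* Take $\mathcal Z$ from Lemma 2. For $Z\in\mathcal Z$, let $Y_Z=\{C:\rho(C)\subseteq Z\}$. By Lemma 5, $Y_Z$ is pure with the same label as $Z$, and every complete path lies in some $Y_Z$.

Apply Lemma 3 to each $Y_Z$ and each $\delta_j$ from Lemma 4, and give the resulting score the label of $Z$. This yields $d|\mathcal Z|$ scores. At a regular point $x$, some score with label $F(x)$ is at least $1/2$, and every score with the other label is at most $-1/2$.

It remains to put the scores into the form (1). Let $R$ be the total number of directions $w_i$ in use. Round all coefficients to the nearest multiple of $1/(4R+4)$, which changes each score by at most $1/8$. Then multiply by $8R+8$. All coefficients are now even integers. At each regular point, some correctly labelled score is positive and all wrongly labelled scores are negative.

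To remove the constant terms, let $M$ be the largest value of $\sum_{i\ge0}|\beta_i|$ among the scores, and let $a$ be a row of $A$. Replace each score $s$ by two scores with the same label,
$$s^\pm(x)=s(x)-\beta_0\pm(\beta_0+M)\,\mathrm{sign}(a^Tx).$$
At each $x$, one of them equals $s(x)+M$ and the other equals $s(x)-2\beta_0-M\le0$. So at a regular point some correctly labelled score exceeds $M$, and no wrongly labelled score does.

The coefficients are even integers of absolute value at most $2M$, and each such integer is a sum of $2M$ signs. Repeat every direction $2M$ times as a row of $W$. Each score then equals $b^T\mathrm{sign}(Wx)$ for a binary vector $b$. We obtain $m=2d|\mathcal Z|$ and $r\le2M(R+1)\le(n\kappa)^{C_d}$. □

### A.3 Proof of Proposition 1

*Proof.* (a) Let the rows of $A$ be the normalized differences $x_i-x_j$, $i<j$, of the data points. The signs of $Ax$ determine the order of the distances from $x$ to the data, and hence the $k$-NN label.

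Almost surely, the differences along any forest with at most $d$ edges are linearly independent. To see this, order the edges so that each has an endpoint not used earlier. Given the other points, that endpoint lies in a prescribed proper affine subspace with probability zero.

Thus $A$ has rank $d$. The differences in a proper subspace form a graph whose spanning forest has at most $d-1$ edges, so the graph has at most $\binom d2$ edges. Hence $\Lambda\le\binom d2$, and Theorem 2 applies.

(b) Split $\mathbb R^d$ into $t=d/2$ planes and take $K$ equally spaced unit vectors in each. The database consists of all points $(z_1,\dots,z_t)/\sqrt t$ formed from these vectors. The nearest neighbor is found separately in each plane, so the open Voronoi cones are products of sectors. Apply Lemma 1 with $q_i=K$.

(c) Use the database $\{\pm1\}^d/\sqrt d$, whose Voronoi cones are the orthants. Apply Lemma 1 with $t=d$ and $q_i=2$. □

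### A.4 Proof of Lemma 1

*Proof.* Round $m$ down to an integer, and assume $m\ge1$.

**The labels.** Call a labelling of $\prod_i[q_i]$ *additive* if it has the form
$$z\mapsto\mathrm{sign}\Big(\max_{j\in J^+}\sum_i\alpha_{ji}(z_i)-\max_{j\in J^-}\sum_i\alpha_{ji}(z_i)-\nu\Big),$$
with real functions $\alpha_{ji}$ and $|J^+|+|J^-|\le m$. Absorb $\nu$ into the scores, and raise those in $J^+$ slightly to remove ties. For large $\gamma$, the labelling is then the sign of the nowhere vanishing function
$$\sum_{j\in J^+}\prod_ie^{\gamma\alpha_{ji}(z_i)}-\sum_{j\in J^-}\prod_ie^{\gamma\alpha_{ji}(z_i)}.$$
It is therefore a sign pattern of the $Q$ polynomials $\sum_{j\le m}\prod_iX_{j,i,z_i}$, which have degree $t$ in $v=m\sum_iq_i$ variables. By Lemma 8, for small enough $c$ there are at most $(4etQ/v)^v<e^{\epsilon^2Q/8}$ additive labellings.

By Hoeffding's inequality, a uniformly random labelling is within Hamming distance $(1/2-\epsilon/4)Q$ of a given one with probability at most $e^{-\epsilon^2Q/8}$. We can thus fix a labelling $y$ that is farther than this from every additive labelling.

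**The distribution.** Inside each cone choose a ball contained in the unit ball of $V_i$, all with the same radius $\tau>0$. Given $r$, set
$$J=\lceil2rt^2/\epsilon\rceil,\qquad\omega=\frac{\epsilon\tau}{8rdt}.$$
Draw $z\in\prod_i[q_i]$ and $j\in[J]$ independently and uniformly. Then draw each $\xi_i$ independently and uniformly from ball $z_i$ of $V_i$. Let $x$ be the normalization of $\sum_i\omega^{2ij}\xi_i$. It has a density on the sphere and lies in the product cone $z$.

**The error.** Fix a classifier. Zero rows of $W$ give constant bits, so consider a nonzero row $w=(w_1,\dots,w_t)$. Call $j$ *bad* for $w$ if two of the nonzero numbers $\omega^{2ij}\|w_i\|$ have a ratio in $(\omega,1/\omega)$. Each increment of $j$ changes such a ratio by a fixed factor of at least $\omega^{-2}$, up or down. So each pair of blocks makes at most one $j$ bad. The probability that $j$ is bad for some row is at most $rt^2/(2J)\le\epsilon/4$.

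Condition on a value of $j$ that is bad for no row. Each nonzero row has a block $i=i(w)$ whose number $\omega^{2ij}\|w_i\|$ is at least $1/\omega$ times each of the others. Hence
$$\mathrm{sign}(w^Tx)=\mathrm{sign}(w_i^T\xi_i)\quad\text{unless}\quad|w_i^T\xi_i|\le t\omega\|w_i\|. \tag{2}$$
The projection of $\xi_i$ on a unit vector has density at most $d/\tau$. So the exception in (2) occurs for some row with probability at most $2rdt\omega/\tau=\epsilon/4$.

Replace each nonconstant bit by $\mathrm{sign}(w_{i(w)}^T\xi_{i(w)})$. For any choice of one point from each ball, the modified classifier gives an additive labelling of the resulting grid. It therefore disagrees with $y$ on a fraction at least $1/2-\epsilon/4$ of that grid. Averaging over independent uniform choices of the points shows that its error probability is at least $1/2-\epsilon/4$. The original classifier thus has error at least $(1-\epsilon/4)(1/2-\epsilon/2)\ge1/2-\epsilon$. □

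### A.5 Proof of Lemma 2

*Proof.* Name the two edges in each antipodal pair of short edges $+$ and $-$. A complete path of short edges is a chain $0=H_0\subset\dots\subset H_d=\mathbb R^d$ together with a vector of names $o\in\{\pm\}^d$.

For $l<d$, let $\lambda_l$ be the power of two such that the number of rows in $H_l\setminus H_{l-1}$ lies in $[\lambda_l,2\lambda_l)$. We cover the paths of each class $(\lambda,o)$ separately. They are the complete paths of the graph $\Gamma$ formed by the short edges with the prescribed name and row count at each level. Put
$$\sigma_l=\log_n\lambda_l\in[0,1]\quad(l<d),\qquad\sigma_d=1.$$

**Step 1: covering one class.** Fix $j\in[d]$. For a given $H_{l-1}$, the rows in $H_l\setminus H_{l-1}$ form disjoint sets for different $H_l$, because any one of these rows spans $H_l$ together with $H_{l-1}$.

If $H_{j-1}$ is fixed and $H_{l-1}$ lies on a path from it in $\Gamma$, then $H_{j-1}\setminus H_{l-1}$ has at most $2d\max_{l\le i<j}\lambda_i$ rows. So there are at most $2d\max_{l\le i<j}\lambda_i/\lambda_l$ choices for $H_l$. Similarly, going upward from a fixed $H_j$, there are at most $n/\lambda_l$ choices for $H_l$ when $j<l<d$, and one choice when $l=d$. The product of all these bounds is at most $C_dn^{E_j}$, where
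$$E_j=\sum_{l<j}\Big(\max_{l\le i<j}\sigma_i-\sigma_l\Big)+\sum_{l>j}(1-\sigma_l).$$

Apply Lemma 6 to the part of $\Gamma$ in dimensions at most $j-1$, with root $0$. Apply it also to the part in dimensions at least $j$, with root $\mathbb R^d$. Choose one table for each part and a label $y$. Each edge of $\Gamma$ from dimension $j$ to dimension $j-1$ extends through the tables to at most one complete path. Keep the edges whose extension has label $y$.

The kept edges and the two tables form a pure set, and these sets cover the class. Choosing the best $j$, we need at most $C_dn^{E}$ sets, where $E=\min_jE_j$.

Two cases already follow. First, use $j=d$ and classify by $o$ only. A subspace of dimension $d-1$ has at most $\Lambda^{d-1}$ chains below it, which gives $|\mathcal Z|\le C_d\Lambda^{d-1}$. Second, for $d\le3$ use $j=2$ and again classify by $o$ only. The paths in both parts are unique, which gives $|\mathcal Z|\le C_d$.

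**Step 2: choosing the level.** Define
$$T=\sum_{l=1}^d\sigma_l,\qquad\Phi_j=\sum_{l\le j}\min_{l\le i\le j}(1-\sigma_i),\qquad P_j=\Phi_{j-1}+1-\sigma_j,\qquad P=\max_jP_j.$$
Then $\Phi_0=\Phi_d=0$ and $E_j=d-T-P_j$, so $E=d-T-P$. The minimum of two numbers in $[0,1]$ is at least their product. Therefore $\Phi_j\ge(1-\sigma_j)(\Phi_{j-1}+1)$, that is,
$$\Phi_j-\Phi_{j-1}\ge1-\sigma_j(P_j+\sigma_j).$$
Summing over $j$ gives
$$d\le\sum_j\sigma_j(P_j+\sigma_j)\le PT+\sum_j\sigma_j^2. \tag{3}$$

Let $\Delta=\sum_j\sigma_j(1-\sigma_j)\le d/4$. By (3),
$$d+\Delta\le(P+1)T\le(P+T+1)^2/4.$$
Hence $E\le d+1-2\sqrt{d+\Delta}\le(\sqrt d-1)^2-\Delta/\sqrt{2d}$. When $e(d)=(\sqrt d-1)^2$, this proves
$$E\le e(d)-c_d\sum_{l<d}\min(\sigma_l,1-\sigma_l). \tag{4}$$

**Step 3: the case $d=p(p+1)$, $p\ge2$.** We show that (4) holds with $e(d)=d-2p$. Inequality (3) is valid for every $(\sigma_1,\dots,\sigma_{d-1})\in[0,1]^{d-1}$. Write $T=t+\zeta$ with $t$ an integer and $0\le\zeta<1$. By strict convexity, $\sum_j\sigma_j^2\le t+\zeta^2$, with equality only if at most one $\sigma_j$ is fractional.

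Suppose $T+P\le2p$. Then (3) gives
$$d\le(2p-T)T+t+\zeta^2=(1-\zeta)\,t(2p+1-t)+\zeta\,(t+1)(2p-t)\le p(p+1).$$
Equality must hold throughout. So $T+P=2p$, at most one $\sigma_j$ is fractional, and $P_j=P$ whenever $\sigma_j>0$.

If $\zeta>0$, equality also forces $t=p$, so $P=p-\zeta$ is not an integer. The $p\ge2$ coordinates equal to $1$ are the right ends of $p$ consecutive blocks that partition $[d]$. One block contains no fractional coordinate. At its right end $P_j$ is an integer, which is a contradiction.

Thus $E\le d-2p$ on the cube, with equality possible only at its corners. The functions $d-2p-E$ and $\sum_{l<d}\min(\sigma_l,1-\sigma_l)$ are nonnegative, continuous and piecewise linear. The second vanishes wherever the first does. Comparing them at the vertices of a triangulation on which both are linear proves (4).

**Step 4: summing over classes.** By (4),
$$|\mathcal Z|\le C_d\,n^{e(d)}\Big(\sum_{\lambda\in\{1,2,4,\dots\},\ \lambda\le n}\min(\lambda,n/\lambda)^{-c_d}\Big)^{d-1}\le C_d\,n^{e(d)},$$
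since the inner sum is bounded by two geometric series. □

### A.6 Proof of Lemma 3

*Proof.* Write $K_C=K_C(\delta)$. For an edge $C$ from $G$, let
$$U_C=\{u\in S_G:\mathrm{dist}(u,K_C)\le2\delta/5\},$$
which is empty if $K_C$ is. Distinct faces $C,C'$ of $G$ differ in the sign of some row, so $K_C$ and $K_{C'}$ are at least $\delta$ apart. Hence $U_C$ and $U_{C'}$ are at least $\delta/5$ apart. On $U_C$, each row $a\in G\setminus G_C$ has the sign assigned by $C$, and $|a^Tu|\ge3\delta/5$.

By induction on $\dim G$, we construct Lipschitz functions $g_G$ on $S_G$, each an odd function plus a constant. Set
$$\Psi_G(x)=1+\sum_{H\in\mathcal L,\ 0\ne H\subseteq G}g_H(u_H(x)),\qquad\Psi_0=1.$$
For regular $x$ we require the following.

1. If $u_G(x)\in U_C$ for an edge $C\in Y$ from $G$, then $\Psi_G(x)\le\Psi_{G_C}(x)$. Equality holds if $\mathrm{dist}(u_G(x),K_C)\le\delta/5$.
2. If $u_G(x)$ lies in no such $U_C$, then $\Psi_G(x)\le-1$.

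**Construction.** Suppose $g_H$ is defined for all nonzero $H\subsetneq G$. For $C\in Y$ leaving $G$ and $u\in U_C$, put
$$D_C(u)=\sum_{H\in\mathcal L,\ H\subsetneq G,\ H\not\subseteq G_C}g_H(u_H(u)).$$
Each $H$ in this sum contains a row outside $G_C$, so $\|\Pi_Hu\|\ge3\delta/5$. Thus $u_H$ is well defined and $(4/\delta)$-Lipschitz on $U_C$.

Define $h(u)=-D_C(u)$ on $U_C$ and $h(u)=D_C(-u)$ on $-U_C=U_{-C}$. Since $Y$ has no antipodal pair, all these sets are at least $\delta/5$ apart, so $h$ is odd and Lipschitz on their union. Extend $h$ to $S_G$ with the same Lipschitz constant and take the odd part. If the union is empty, take $h=0$.

Let $K$ be the union of the sets $K_C$ over the edges $C\in Y$ leaving $G$. Put
$$\varphi(u)=\min\{1,\max\{0,\,2-5\,\mathrm{dist}(u,K)/\delta\}\},\qquad M=2+\|h\|_\infty+\sum_{0\ne H\subsetneq G}\|g_H\|_\infty,$$
with $\varphi=0$ if $K$ is empty, and define
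$$g_G(u)=h(u)+M\big(\varphi(u)-\varphi(-u)-1\big).$$

Let $u=u_G(x)$, and note that $u_H(u)=u_H(x)$ for $H\subseteq G$. If $u\in U_C$ with $C\in Y$, then $\varphi(-u)=0$ and
$$\Psi_G(x)=\Psi_{G_C}(x)+D_C(u)+g_G(u)=\Psi_{G_C}(x)-M(1-\varphi(u)).$$
This is property 1. Otherwise $\varphi(u)=0$, and the choice of $M$ gives property 2.

Each step in dimension multiplies a common bound on the suprema and Lipschitz constants by at most an absolute constant times $|\mathcal L|/\delta^2$. So all of them are at most $(n/\delta)^{C_d}$.

**The score.** Let $\Psi=\Psi_{\mathbb R^d}$. If $x$ is $\delta$-close to a complete path in $Y$, property 1 gives $\Psi(x)=1$.

Suppose instead that $\Psi(x)>-1$, and start at $G=\mathbb R^d$. Property 2 supplies an edge $C\in Y$ with $u_G(x)\in U_C$, and property 1 gives $\Psi_{G_C}(x)>-1$. Repeating this step yields a complete path in $Y$ with sign vector $\mathrm{sign}(Ax)$.

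Finally, use Lemma 7 inside each $G$ to approximate the odd part of $g_G$ within $1/(2|\mathcal L|)$. For $w\in G$ we have $\mathrm{sign}(w^Tu_G(x))=\mathrm{sign}(w^Tx)$. Adding the approximations and the constants gives a function $s$ of the required form and size, with $|s-\Psi|\le1/2$ at all regular points. □

### A.7 Proof of Lemma 4

*Proof.* Set $\theta_0=1$, $\delta_j=\theta_j^d/(2\kappa)$ and $\theta_{j+1}=\delta_j/(10\kappa)$. Then $(2\kappa)^{-C_d}\le\delta_j\le1/2$ for $j<d$.

Given a regular $x$, choose rows $a_1,\dots,a_d$ greedily, so that $a_l$ minimizes $|a^Tx|$ among the rows outside $H_{l-1}=\mathrm{span}(a_1,\dots,a_{l-1})$. The numbers $\alpha_l=|a_l^Tx|$ are positive and nondecreasing, and
$$\alpha_l\le\|\Pi_{H_l}x\|\le\kappa\alpha_l.$$

One of the $d$ disjoint intervals $[\theta_{j+1},\theta_j)$, $0\le j<d$, contains none of the $d-1$ ratios $\alpha_l/\alpha_{l+1}$. Fix that $j$. Call $l$ a *cut* if $l\in\{0,d\}$ or $\alpha_l/\alpha_{l+1}<\theta_{j+1}$.

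Let $l<l'$ be consecutive cuts, and let $u=u_{H_{l'}}(x)$. Every row $a\in H_{l'}\setminus H_l$ satisfies
$$|a^Tu|\ge\frac{\alpha_{l+1}}{\kappa\alpha_{l'}}\ge\frac{\theta_j^d}{\kappa}=2\delta_j.$$
Also $\|\Pi_{H_l}u\|\le\kappa\theta_{j+1}=\delta_j/10$, where the projection is zero if $l=0$. Hence the normalization $v$ of $u-\Pi_{H_l}u$ is within $\delta_j/5$ of $u$.

The vector $v$ is orthogonal to $H_l$ and has $|a^Tv|\ge\delta_j$ for the other rows of $H_{l'}$. So its face $C$ is an edge from $H_{l'}$ to $H_l$, and $v\in K_C(\delta_j)$. These edges form the required path. □

### A.8 Proof of Lemma 5

*Proof.* We use induction on $\dim G-\dim G_C$. Suppose $C$ is not short, and let $\chi_a$ be the signs it assigns. The polyhedral cone
$$\{u\in G\cap G_C^\perp:\ \chi_a\,a^Tu\ge0\text{ for all rows }a\in G\setminus G_C\}$$
is nonzero. It contains no line, because $G$ is spanned by its rows. Take a unit vector $v$ on an extreme ray. The rows of $G$ that vanish at $v$ span a subspace $G'\supsetneq G_C$ of dimension $\dim G-1$. So $\{v\}$ is a short edge from $G$ to $G'$ whose signs agree with $C$.

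For $u\in C$, the vector $\Pi_{G'}u$ has the same inner products as $u$ with the rows of $G'$. It is nonzero, and its normalization lies in an edge from $G'$ to $G_C$ with the remaining signs. Refine that edge by induction.

Do this for one edge of each antipodal pair, and negate the result for the other. □

### A.9 Proof of Lemma 6

*Proof.* Delete the vertices with no descending path to the root. Give the root weight $1$. Give each other vertex $G$ the weight $\mu(G)$, defined as the least power of two that is at least $\sum_{G\to H}\mu(H)$, summed over descending edges. By induction, the weights in layer $j$ are at most $2^jP$.

Assign to the edges $G\to H$ consecutive integer intervals in $[0,\mu(G))$ of lengths $\mu(H)$, starting at $0$, in decreasing order of length. Each interval then starts at a multiple of its length. For an integer $z$, table $z$ selects at each $G$ the edge whose interval contains $z\bmod\mu(G)$, if there is one.

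We claim that each path from $G$ to the root is selected by all $z$ in some residue class modulo $\mu(G)$. If the path begins with $G\to H$, add the residue for the rest of the path to the left endpoint of the interval of $G\to H$. This works because $\mu(H)$ divides both that endpoint and $\mu(G)$. Hence it suffices to take the nonnegative $z$ below the largest weight in layer $j$. □

### A.10 Proof of Lemma 7

*Proof.* The case $\ell=1$ is immediate, so let $\ell\ge2$. By Jackson's theorem on the sphere [15], an $L$-Lipschitz function is uniformly within $C_\ell L/D$ of a polynomial of degree at most $D$. Taking odd parts gives an odd polynomial $\tilde g$ of degree $D\le C_\ell L/\eta$ with $\|g-\tilde g\|_\infty\le\eta/2$.

Let $dw$ be the uniform probability measure on the sphere. By the Funk–Hecke formula [10, Section 3.4], the operator $q\mapsto\int\mathrm{sign}(w^Tu)\,q(w)\,dw$ multiplies spherical harmonics of odd degree $i$ by
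$$c_\ell\,(-1)^{(i-1)/2}\,\frac{1\cdot3\cdots(i-2)}{(\ell+1)(\ell+3)\cdots(\ell+i-2)},$$
whose absolute value is of order $i^{-\ell/2}$. So $\tilde g$ is the image of an odd polynomial $q$ with $\|q\|_1\le\|q\|_2\le C_\ell D^{\ell/2}L$.

If $q=0$, take $\beta=0$. Otherwise, since $q$ is odd,
$$\tilde g(u)=\|q\|_1\,\mathbb E\,\mathrm{sign}(w^Tu),$$
where $w$ has density proportional to $\max(q,0)$.

The halfspaces $\{w:w^Tu\ge0\}$ have VC dimension $\ell$. By [16], for each $0<\eta'<1$ there is a sample of size $R\le C_\ell\,\eta'^{-3}$ whose empirical measure is within $\eta'$ of the true measure on all of them. Take $\eta'=\eta/(4+4\|q\|_1)$ and $\beta=\|q\|_1/R$. The sampling error is at most $2\eta'\|q\|_1\le\eta/2$, which proves the lemma. □
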